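\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\da}[1]{\partial_{\alpha_{#1}}}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{Invariances in gap estimates: rates of universality\\ at a fixed label for invariant log-concave ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n\times n$ self-adjoint random matrix with a conjugation invariant log-concave density, we show that any fixed number of normalized gaps around the $k$-th eigenvalue are close in total variation to the bulk gaps of the Gaussian ensemble, as soon as $k$ and $n-k$ are large. Uniformly in the density, the error is at most a negative power of $\log\min(k,n-k)$. It is polynomially small for most labels, but for three or more gaps it can be as large as a negative power of $\log n$ at the central label. The results cover every repulsion exponent $\beta>0$, and singular values in the unit ball of any unitarily invariant norm.
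\end{abstract}

\section{Introduction}

Variance estimates are the main tool for showing that high-dimensional convex bodies and log-concave measures behave like Gaussian distributions. Following the work of Klartag~\cite{K} on unconditional bodies, Barthe and Cordero-Erausquin~\cite{BCE} explained how the invariances of a measure improve the Brascamp-Lieb inequality. Their examples include measures with the symmetries of the simplex, and the Schatten classes. The variance and KLS conjectures, which motivated their study, are now theorems (see~\cite{BKL}). For matrices, however, this leaves the fine structure of the spectrum out of sight: in isotropic position a Poincar\'e inequality locates an eigenvalue up to a constant, while typical gaps between eigenvalues are at most of order $n^{-1/2}$. We show here that convexity and invariance force the behaviour of the Gaussian ensembles down to a single gap, and we estimate the error.

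Fix $\beta>0$ and let $W=\{x\in\R^n;\ x_1<\dots<x_n\}$. We denote by $\M_n(\beta)$ the set of probability measures on $W$ of the form
\begin{equation}\label{defmu}
d\mu(x)=\frac1Z\prod_{i<j}(x_j-x_i)^\beta\,e^{-V(x)}\,dx,
\end{equation}
where $V:\R^n\to(-\infty,+\infty]$ is convex, invariant under permutations of the coordinates, and $0<\int e^{-V}<\infty$. For $\beta=1,2,4$, this class contains the spectra of all self-adjoint random matrices with a conjugation invariant log-concave density. For $x\sim\mu$ we set
$$s_k=x_{k+1}-x_k,\qquad g_k=\E s_k,\qquad K(k)=\min(k,n-k).$$
Our main result, Theorem~\ref{th:main}, provides a stationary sequence $(\sigma_j)_{j\in\mathbb Z}$, depending only on $\beta$, with the following property. Fix an integer $b\ge0$, and for $b<k<n-b$ let $\delta_k(\mu)$ be the total variation distance between the laws of $(s_{k+j}/g_k)_{|j|\le b}$ and $(\sigma_j)_{|j|\le b}$. Then for all $n$, all $\mu\in\M_n(\beta)$ and $t\in(0,1]$,
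$$\delta_k(\mu)\le \frac{C}{\log^{c}(1+K(k))}\qquad\text{and}\qquad \mathrm{card}\{k;\ \delta_k(\mu)>t\}\le C\,t^{-1/c}\log n,$$
where $c,C>0$ depend only on $\beta$ and $b$. Since $V(x)=|x|^2$ is allowed, $(\sigma_j)$ is the bulk gap process of the Gaussian $\beta$-ensemble. The logarithm in the first bound is not an artefact: for $b\ge1$, Theorem~\ref{th:lower} gives measures with $\delta_{n/2}(\mu)\ge c(\log n)^{-2\beta-7}$. We do not determine the best power of the logarithm.

Universality of local statistics has mostly been studied for one-body potentials $V(x)=n\sum v(x_i)$, with $v$ fixed and smooth. Bourgade, Erd\H os and Yau~\cite{BEY} proved it in an averaged form for convex analytic $v$. The law of a gap with a prescribed label is more delicate. It was found by Tao~\cite{Tao} for the Gaussian unitary ensemble. Erd\H os and Yau~\cite{EY} treated $\beta\ge1$ and regular one-cut $v$ of class $C^4$, and Bekerman, Figalli and Guionnet~\cite{BFG} reached all $\beta>0$ for smoother $v$. These two papers allow non-convex $v$ and give polynomial rates for $K(k)$ proportional to $n$. Beyond one-body potentials, bulk universality is known for the Hermitian fixed trace ensemble~\cite{GG} and for smooth pair interactions~\cite{GV,Ve}. The limiting point process has been characterized through its free energy~\cite{EHL}, its DLR equations~\cite{As,CL} and its loop equations~\cite{BH}. Log-concavity of the ordered spectrum was recently used by Johnston~\cite{J} to study the gaps of $\beta$-ensembles. In our setting $V$ is an arbitrary symmetric convex function of all the particles, so that no equilibrium measure or local law is available to start from.

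We take from \cite{K,BCE} the principle of looking at the measure along the lines orthogonal to the hyperplanes of symmetry. Along such a line $V$ is convex and even, so the force it exerts across the wall has a sign. We also use the convexity of the logarithmic interaction as in \cite{BEY,EY}, the coupling of two Dyson Brownian motions from \cite{BEYY}, and two classical devices of elliptic regularity: Moser's logarithmic estimate~\cite{Mo} and Widman's hole filling~\cite{Wi}. No earlier universality theorem is needed in the proofs.

\bigskip

Section~\ref{sec:gen} collects the variance estimates that follow directly from convexity and invariance. In Section~\ref{sec:reg} we show that the points $\E x_k$ are regularly distributed away from the edges. Section~\ref{sec:force} bounds the force across the walls, with the optimal order $1/\log K$. In Section~\ref{sec:comp} we couple two measures for which this force is small. The main theorem and the lower bound are proved in Section~\ref{sec:main}, and Section~\ref{sec:mat} applies them to matrices and Schatten classes.

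\bigskip

Let us fix the remaining notation. Unless otherwise stated, $c,C,\dots$ are positive constants depending only on $\beta$ (and on their subscripts, when these are parameters). We write $A\approx B$ for $cB\le A\le CB$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We put
$$\gamma_i=\E x_i,\qquad D_{ij}=|\gamma_j-\gamma_i|,\qquad \bar q=1+\beta/2,\qquad \langle t\rangle=\sqrt{1+t^2}.$$
For an interval of labels $J=[i,j]$ we write $|J|=j-i\ge1$ and $D_J=D_{ij}$. In the proofs we assume that $V$ is finite on $\R^n$ and of class $C^2$ on $W$, with a gradient of at most linear growth. This is no loss for Theorem~\ref{th:main}. Indeed, inf-convolution with a quadratic function followed by Gaussian smoothing preserves convexity and invariance, and yields densities converging to the original one in $L^1((1+|x|)dx)$.

\section{Generalities on convexity and invariance}\label{sec:gen}

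Let $H(x)=-\beta\sum_{i<j}\log(x_j-x_i)$. The measure $\mu$ has density proportional to $e^{-H-V}$ and is log-concave. This density vanishes on $\partial W$ and has an integrable gradient. Hence
\begin{equation}\label{ipp}
\E\big[\xi\cdot\nabla(H+V)\big]=\E\,\mathrm{div}\,\xi
\end{equation}
for every $C^1$ vector field $\xi$ which, together with its derivatives, has polynomial growth. We shall mostly differentiate along the roots $\alpha_l=e_{l+1}-e_l$. The invariance enters through the next observation.

\begin{fact}\label{fact}
On $W$ we have $\da l V\ge0$ for all $l$.
\end{fact}
\begin{proof}
On a line directed by $\alpha_l$, the function $V$ is a convex and even function of $s_l$.
\end{proof}

The size of this force is measured by the dilation invariant quantity
$$\kappa_l:=g_l\,\E\,\da lV\ \ge0 .$$
Next, $\da lH=-2\beta/s_l+\beta h_l$, where
$$h_l=\sum_{j\ne l,l+1}\frac{s_l}{(x_j-x_l)(x_j-x_{l+1})}$$
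is a sum of positive terms. So \eqref{ipp} for $\xi=\varphi\,\alpha_l$ reads
\begin{equation}\label{ipp1}
\E\big[\varphi\,(\da lV+\beta h_l)\big]=\E\big[\da l\varphi+2\beta\varphi/s_l\big].
\end{equation}
Recall also that a log-concave real random variable $Y$ satisfies $\Pb(|Y-\E Y|\ge t\sqrt{\var Y})\le Ce^{-ct}$, by Borell's lemma~\cite{Bo2}.

\begin{lemma}\label{lem:basic}
For $i<j$, and for $q\ge1$ or $-1-\beta<q<0$,
\begin{equation}\label{mom}
\E(x_j-x_i)^q\le C_q\,D_{ij}^q .
\end{equation}
For all real numbers $\theta_{ij}$,
\begin{equation}\label{BL}
\var\Big(\sum_{i<j}\theta_{ij}(x_j-x_i)\Big)\le C\sum_{i<j}\theta_{ij}^2D_{ij}^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Pr\'ekopa's theorem, $x_j-x_i$ has density $t^\beta\psi(t)$ with $\psi$ log-concave on $(0,\infty)$. For such a function, $m(p)=\Gamma(p)^{-1}\int_0^\infty t^{p-1}\psi(t)\,dt$ is log-concave on $(0,\infty)$, see~\cite{Bo1}. With $p=\beta+1$ and $q$ as in the statement, we get $m(p+q)/m(p)\le(m(p+1)/m(p))^q$, which gives \eqref{mom}.

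By the convexity of $V$,
$$D^2(H+V)\,v\cdot v\ge\beta\sum_{i<j}\frac{(v_j-v_i)^2}{(x_j-x_i)^2}.$$
The Brascamp-Lieb inequality $\var f\le\E[(D^2U)^{-1}\nabla f\cdot\nabla f]$ for a density $e^{-U}$ (see~\cite{BL}) and the Cauchy-Schwarz inequality then bound the variance in \eqref{BL} by $\beta^{-1}\sum\theta_{ij}^2\,\E(x_j-x_i)^2$. If the Hessian is degenerate, add $\varepsilon|x|^2$ to $V$ and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:apriori}
For all labels we have $\kappa_l\le C$, $\ C_*^{-1}\le g_{l+1}/g_l\le C_*$, and
\begin{equation}\label{count}
\sum_{j}\frac{g_l^2}{g_l^2+(\gamma_j-\gamma_l)^2}\le C.
\end{equation}
Moreover, for $i<j$,
\begin{equation}\label{conc}
\var(x_j-x_i)\le \frac{C\,D_{ij}^2}{\sqrt{j-i}},\qquad
\Pb\big(|x_j-x_i-D_{ij}|\ge D_{ij}/2\big)\le Ce^{-c(j-i)^{1/4}}.
\end{equation}
\end{lemma}
\begin{proof}
Taking $\varphi=1$ in \eqref{ipp1} gives $\E\da lV+\beta\E h_l=2\beta\,\E s_l^{-1}\le C/g_l$. Hence $\kappa_l\le C$ and $\E h_l\le2\E s_l^{-1}$. The term $j=l+2$ of $h_l$ is at least $1/s_{l+1}-1/s_l$, so $1/g_{l+1}\le\E s_{l+1}^{-1}\le3\E s_l^{-1}\le C/g_l$. The reverse bound is symmetric.

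For $j>l+1$, H\"older's inequality shows that the $j$-th term of $h_l$ has expectation at least
$$\E\frac{s_l}{(x_j-x_l)^2}\ge\frac{(\E s_l^{1/3})^3}{D_{lj}^2}\ge\frac{1}{D_{lj}^2\,\E s_l^{-1}}\ge \frac{c\,g_l}{D_{lj}^2}.$$
For $j<l$ the same holds with $D_{j,l+1}$. Summing gives \eqref{count}.

If $i\le l<j$, then \eqref{count} implies $g_l\le CD_{ij}/\sqrt{j-i}$. By \eqref{BL}, $\var(x_j-x_i)\le C\sum_{i\le l<j}g_l^2\le CD_{ij}^2/\sqrt{j-i}$. The tail bound follows from Borell's lemma.
\end{proof}

\section{Regularity of the mean configuration}\label{sec:reg}

We study the points $\gamma_j$ through the Poisson integral of their counting measure. For $z=a+\ii y$ with $y>0$, let $\tau_j=(\gamma_j-a)/y$, $w(t)=\langle t\rangle^{-4}$, and
$$N(z)=\sum_j\langle\tau_j\rangle^{-2},\quad S(z)=\sum_jw(\tau_j),\quad T(z)=\sum_j\tau_jw(\tau_j),\quad
M(z)=\frac{N(z)}y=\sum_j\frac{y}{|\gamma_j-z|^2}.$$
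The function $M$ is positive and harmonic. The vector $p=(p_1,p_2):=y\nabla\log M$ satisfies
\begin{equation}\label{defp}
p_1=2T/N,\qquad p_2=1-2S/N\in[-1,1).
\end{equation}
For $a\in[\gamma_1,\gamma_n]$ let $d(a)=\min(a-\gamma_1,\gamma_n-a)$, and for a large constant $N_0$ let
$$\mathcal U=\{z=a+\ii y;\ \gamma_1<a<\gamma_n,\ 0<y\le d(a),\ N(z)>N_0\}.$$
Let $z\in\mathcal U$. If $[\gamma_l,\gamma_{l+1}]$ meets $[a-y,a+y]$, then $g_l^2+(\gamma_j-\gamma_l)^2\le4(1+g_l^2/y^2)|\gamma_j-z|^2$ for all $j$. So \eqref{count} gives $Ng_l^2\le C(y^2+g_l^2)$, and $g_l\le Cy/\sqrt N\le y$ if $N_0$ is large enough. These intervals cover $[a-y,a+y]$, whence
\begin{equation}\label{SN}
S\ge c\sqrt N\ge1\qquad\text{on }\mathcal U .
\end{equation}

\subsection{A differential inequality}

Given $z\in\mathcal U$, let $k$ be such that $\gamma_k\le a<\gamma_{k+1}$, and let $t_j=(x_j-x_k+\gamma_k-a)/y$, so that $\E t_j=\tau_j$. Set
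$$W_l=y\sum_{i\le l<j}w(t_i)w(t_j)(t_j-t_i),\qquad \mathcal L(z)=\sum_l\E\big[W_l\,\da lV\big].$$
By Fact~\ref{fact}, $\mathcal L\ge0$.

\begin{lemma}\label{lem:loop}
On $\mathcal U$,
\begin{equation}\label{loop}
\Big|\frac{p_1^2}{1-p_2}-p_2-\frac{2\mathcal L}{\beta SN^2}\Big|\le C_0N^{-1/8}.
\end{equation}
In particular $p_2\le p_1^2/(1-p_2)+C_0N^{-1/8}$.
\end{lemma}
\begin{proof}
Let $\hat N,\hat S,\hat T$ be defined as $N,S,T$, with $t_j$ in place of $\tau_j$. We apply \eqref{ipp} to
$$\xi=\sum_lW_l\,\alpha_l=y\sum_{i<j}w(t_i)w(t_j)(t_j-t_i)(e_j-e_i).$$
The partial derivatives of $w(t)w(s)(s-t)$ are bounded by $Cw(t)w(s)(\langle t\rangle+\langle s\rangle)$, so $|\mathrm{div}\,\xi|\le C\hat S\hat N$. We have $\xi_i=y\chi(t_i)$ with $\chi(t)=w(t)(\hat St-\hat T)$, and $\sum_i\chi(t_i)=0$. A direct computation gives
$$\frac{\chi(t)-\chi(s)}{t-s}+\frac{s\,\chi(t)}{1+s^2}+\frac{t\,\chi(s)}{1+t^2}
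=w(t)w(s)(1+ts)\big(\hat S(1-ts)+\hat T(t+s)\big).$$
Sum this over all $(t,s)=(t_i,t_j)$, the first term being $\chi'(t_i)$ on the diagonal. Since $\sum_i|\chi'(t_i)|\le C\hat S\hat N$ and $\sum_i t_i^2w(t_i)=\hat N-\hat S$, we obtain
$$-\xi\cdot\nabla H=\frac\beta2\sum_{i\neq j}\frac{\chi(t_i)-\chi(t_j)}{t_i-t_j}
=\frac\beta2\,\hat N\big(2\hat S^2-\hat S\hat N+2\hat T^2\big)+O(\hat S\hat N).$$

It remains to remove the hats. By \eqref{conc} and $|\tau_k|\le1$, the standard deviation of $t_j$ is at most $C\langle j-k\rangle^{-1/4}\langle\tau_j\rangle$. Let $f(t)$ be $\langle t\rangle^{-2}$, $tw(t)$ or $w(t)$, and accordingly $m=2$, $3$ or $4$. Then $|f|\le1$ and $|f'(t)|\le C\langle t\rangle^{-m-1}$. Distinguishing whether or not $|t_j-\tau_j|\le\langle\tau_j\rangle/2$, we get
$$\|f(t_j)-f(\tau_j)\|_3\le C\langle j-k\rangle^{-1/4}\langle\tau_j\rangle^{-m}+Ce^{-c|j-k|^{1/4}}.$$
For numbers $a_j\in[0,1]$ one has $\sum\langle j-k\rangle^{-1/4}a_j\le C(\sum a_j)^{3/4}$. Also $|T|\le\sum\langle\tau_j\rangle^{-3}\le\sqrt{SN}$. Therefore
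$$\frac{\|\hat N-N\|_3}{N}+\frac{\|\hat S-S\|_3}{S}+\frac{\|\hat T-T\|_3}{\sqrt{SN}}\le CS^{-1/4}\le CN^{-1/8}.$$
Thus $\mathcal L=\frac\beta2N(2S^2-SN+2T^2)+O(SN^{2-1/8})$, which is \eqref{loop} in view of \eqref{defp}.
\end{proof}

\subsection{Harnack and Liouville properties}

The first consequence is that, up to a constant, the density cannot decrease when one zooms in.

\begin{lemma}\label{lem:harnack}
There is a constant $\lambda\ge2$ such that if $N(a_0+\ii y_0)\ge2N_0$ and $y_0\le Y\le d(a_0)/\lambda$, then $M(a_0+\ii Y)\le C\,M(a_0+\ii y_0)$.
\end{lemma}
\begin{proof}
Let $\rho(a)=Y\big(1-4(a-a_0)^2/(\lambda Y)^2\big)$, so that $|\rho'|\le4/\lambda$ where $\rho\ge0$. The set $\mathcal D=\{z;\ 0<y\le\rho(a),\ N(z)>N_0\}$ is contained in $\mathcal U$. It is bounded and stays away from the real axis, as the $\gamma_j$ are finitely many distinct points. On $\mathcal D$ consider
$$\Theta=\log\frac M\rho+\psi(N)-\frac y{4\rho},\qquad \psi(N)=8C_0(N-N_0)^{-1/8}.$$
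Since $\psi$ blows up at $N_0$, the function $\Theta$ attains its minimum. Suppose that this happens at a point with $y<\rho(a)$. Put $\omega=-N\psi'(N)\ge C_0N^{-1/8}$. As $y\nabla\log N=(p_1,1+p_2)$, the equation $\nabla\Theta=0$ reads
$$p_2=\omega(1+p_2)+\frac y{4\rho},\qquad(1-\omega)p_1=\frac{y\rho'}\rho\Big(1-\frac y{4\rho}\Big).$$
The first equation gives successively $p_2>0$, $\ p_2\ge\omega+y/(4\rho)$ and $\omega\le1/2$. The second one then gives $|p_1|\le8y/(\lambda\rho)$.

We also have $1-p_2\ge c$, with $c$ independent of $\lambda$. Indeed, if $\omega\le1/8$ then $p_2\le1/2$. Otherwise $N$ is bounded by a constant, and $1-p_2=2S/N\ge 2/N$. Lemma~\ref{lem:loop} now yields
$$\frac y{4\rho}\le\frac{p_1^2}{1-p_2}\le\frac{64}{c\lambda^2}\,\frac y\rho,$$
which is false if $\lambda$ is a large constant.

So the minimum is attained at a point $z$ with $y=\rho(a)$. There $|\gamma_j-z|\le(1+\lambda)|\gamma_j-a_0-\ii Y|$ for all $j$, and hence $\Theta(z)\ge\log(M(a_0+\ii Y)/Y)-C$. On the other hand $\Theta(a_0+\ii y_0)\le\log(M(a_0+\ii y_0)/Y)+C$.
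\end{proof}

\begin{lemma}\label{lem:liouville}
Consider a sequence of measures in $\bigcup_n\M_n(\beta)$ and of points $z=a+\ii y$ with $N(z)\to\infty$ and $y/d(a)\to0$. Then $\frac{\pi}{N(z)}\sum_j\delta_{\tau_j}$ converges vaguely to Lebesgue measure.
\end{lemma}
\begin{proof}
The Poisson integral of this measure is $\zeta\mapsto M(a+y\zeta)/M(z)$. These positive harmonic functions equal $1$ at $\ii$, so they form a relatively compact family. It suffices to prove that any limit point $M_\infty$ is constant. From now on $a+\ii y$ denotes the variable of $M_\infty$, and $u=\log M_\infty$.

Lemmas~\ref{lem:loop} and~\ref{lem:harnack} pass to the limit. The first one gives $p_2\le|p|^2$, that is,
$$\partial_yu\le y|\nabla u|^2=-y\Delta u .$$
The second one gives $M_\infty(a+\ii y)\ge cM_\infty(a+\ii)$ for $y\le1$. By the Poisson representation, $\int_IM_\infty(a+\ii y)\,da$ is bounded for $y\le1$ and $I$ a bounded interval. Hence $\int_I|u(a+\ii y)|\,da$ is bounded as well.

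Let $\eta\ge0$ be smooth with compact support in $\R$, and $f(y)=\int\eta(a)u(a+\ii y)\,da$. For $y\le 1$,
$$(yf')'=\int\eta\,(\partial_yu+y\,\partial_y^2u)\le-y\int\eta''u\le 2C_\eta\,y .$$
So $yf'-C_\eta y^2$ is non-increasing. If it were positive somewhere, $f$ would tend to $-\infty$ at $0$. Therefore $f'(y)\le C_\eta y$.

Now let $\phi$ be smooth with compact support in the closed half-plane, and independent of $y$ for small $y$. For small $t>0$,
\begin{align*}
\int_{y>t}\phi^2|\nabla u|^2=-\int_{y>t}\phi^2\Delta u&=2\int_{y>t}\phi\,\nabla\phi\cdot\nabla u+\int_{y=t}\phi^2\,\partial_yu\\
&\le\frac12\int_{y>t}\phi^2|\nabla u|^2+2\int|\nabla\phi|^2+C_\phi t .
\end{align*}
Thus $\int\phi^2|\nabla u|^2\le4\int|\nabla\phi|^2$. In the plane, logarithmic cut-off functions equal $1$ on any given compact set and have arbitrarily small energy. Hence $\nabla u=0$.
\end{proof}

For $J=[i,j]$ let $K_J=\min(i,n-j)$. We call $J$ \emph{interior} if $|J|\le c_0K_J$, where $c_0\in(0,1)$ is given by the next statement. Subintervals of interior intervals are interior.

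\begin{proposition}\label{prop:reg}
There is $c_0>0$ such that for all interior intervals $I\subset J$, all $l\in J$ and all $\varepsilon>0$,
\begin{equation}\label{reg}
c_\varepsilon\Big(\frac{|I|}{|J|}\Big)^{1+\varepsilon}\le\frac{D_I}{D_J}\le C\,\frac{|I|}{|J|},\qquad N(\gamma_l+\ii D_J)\approx|J| .
\end{equation}
\end{proposition}
\begin{proof}
Consider a sequence of measures and intervals with $|J|\to\infty$ and $|J|/K_J\to0$, and let $a=\gamma_l$ with $l\in J$. At least $K_J$ points $\gamma_j$ lie within distance $d(a)$ of $a$. So for $y=d(a)(|J|/K_J)^{1/4}$ we have $N(a+\ii y)\ge\frac12\sqrt{K_J|J|}$. By Lemma~\ref{lem:liouville}, each of the intervals $[a-y,a]$ and $[a,a+y]$ eventually contains more than $|J|+1$ points. Hence $D_J\le2y=o(d(a))$. As $N(a+\ii D_J)\ge|J|/2$, the lemma also applies at $a+\ii D_J$. It gives $N(a+\ii D_J)/|J|\to\pi$, and $D_I/D_J-|I|/|J|\to0$ uniformly in $I\subset J$.

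Consequently, for every $\varepsilon\in(0,1)$ there is $L_\varepsilon\ge2N_0$ such that $L_\varepsilon\le|J|\le K_J/L_\varepsilon$ implies
$$D_J\le \frac{d(\gamma_l)}\lambda,\qquad|J|\le N(\gamma_l+\ii D_J)\le4|J|,\qquad
\frac{D_I}{D_J}\ge2^{-\varepsilon}\frac{|I|}{|J|}\ \text{ if } I\subset J,\ |I|\ge\frac{|J|}2 .$$
Take $c_0=1/L_{1/2}$. For $|J|\le L_{1/2}$ all the claims follow from Lemma~\ref{lem:apriori}, so the estimate on $N$ is proved.

For the lower bound on $D_I/D_J$, join $I$ to $J$ by nested intervals whose length doubles at each step, except possibly the last. All steps but $O(\log L_\varepsilon)$ lose at most a factor $2^{-\varepsilon}$, and each of the others loses at most a constant. For the upper bound, Lemma~\ref{lem:apriori} allows us to enlarge $I$ so that $|I|\ge L_{1/2}$. Then Lemma~\ref{lem:harnack} with $a_0=\gamma_l$, $l\in I$, $y_0=D_I$ and $Y=D_J$ gives $|J|/D_J\le C|I|/D_I$.
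\end{proof}

\section{The force across the walls}\label{sec:force}

We now compare the configuration with its shift by $m$ labels. The argument is a discrete form of Moser's logarithmic estimate.

\begin{proposition}\label{prop:force}
There is $c_1>0$ such that, if $K=K(k)$ and $m$ is an integer with $K^{2/3}\le m\le c_1K$, then
$$\sum_{|l-k|\le m/2}\kappa_l\le\frac C{\log(K/m)} .$$
In particular,
\begin{equation}\label{force}
\sum_{|l-k|\le\sqrt K}\kappa_l\le\frac C{\log(1+K)}\qquad\text{and}\qquad\sum_{l=1}^{n-1}\kappa_l\le C\log n .
\end{equation}
\end{proposition}
\begin{proof}
Shift the labels so that $k=0$. Let $P=\lfloor c_0K/10\rfloor$, so that $[-2P,2P]$ is interior. Let $Q=\sqrt{mP}$ and $\Lambda=\log(Q/m)$. For $c_1$ small we have $Q\le P/4$ and $1\le\Lambda\approx\log(K/m)$. Define
$$\rho_i=\max(m,|i|),\qquad\eta_i=\Big(1-\frac{\log(\rho_i/m)}\Lambda\Big)_+,\qquad v_i=x_{i+m}-x_i,$$
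and $B_{ij}=\big((x_i-x_j)(x_{i+m}-x_{j+m})\big)^{-1}>0$. Let $|i|\le Q$. The particles with labels outside $[-P,P+m]$ contribute positively to $(\partial_{i+m}-\partial_i)H$. Among the others, we pair the term $j$ of $\partial_iH$ with the term $j+m$ of $\partial_{i+m}H$, and get
$$\frac1\beta(\partial_{i+m}-\partial_i)H\ge\sum_{|j|\le P,\,j\ne i}B_{ij}(v_i-v_j)-\frac m{x_P-x_i}-\frac m{x_{i+m}-x_{m-P}} .$$
Apply \eqref{ipp} to $\xi=\sum_i\eta_i^2v_i(e_{i+m}-e_i)$, whose divergence is $2\sum\eta_i^2$. By \eqref{mom}, \eqref{reg} and H\"older's inequality, $v_i/(x_P-x_i)$ and $v_i/(x_{i+m}-x_{m-P})$ have expectation at most $Cm/P$. Thus
\begin{equation}\label{moser}
\sum_i\eta_i^2\,\E\big[v_i(\partial_{i+m}V-\partial_iV)\big]\le CQ+C\frac{m^2Q}P-\beta\sum_{-P\le i<j\le P}\E A_{ij},
\end{equation}
where $A_{ij}=B_{ij}(v_i-v_j)(\eta_i^2v_i-\eta_j^2v_j)$. The first two terms on the right are at most $Cm^2/\Lambda$, since $Q\le m^{3/2}$ and $Q/P=e^{-\Lambda}$.

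Write $Y=x_j-x_i$ and $Y'=x_{j+m}-x_{i+m}$. We have two lower bounds:
\begin{align*}
A_{ij}&=B_{ij}(\eta_iv_i-\eta_jv_j)^2-B_{ij}v_iv_j(\eta_i-\eta_j)^2\ \ge\ -B_{ij}v_iv_j(\eta_i-\eta_j)^2,\\
A_{ij}&=B_{ij}\eta_j^2(v_i-v_j)^2+B_{ij}(v_i-v_j)(\eta_i^2-\eta_j^2)v_i\ \ge\ -2\Big(\frac1Y+\frac1{Y'}\Big)|\eta_i-\eta_j|\,v_i .
\end{align*}
We use the first one on the event $\{Y\ge\E Y/2,\ Y'\ge\E Y'/2\}$, and the second one on its complement. By \eqref{mom}, \eqref{conc}, \eqref{reg} with $\varepsilon=1/4$, and $|\eta_i-\eta_j|\le(j-i)/m$, this gives
$$-\E A_{ij}\le C\frac{m^2}{(j-i)^2}\Big(1+\frac m{j-i}\Big)^{1/2}(\eta_i-\eta_j)^2+Cm^{1/4}e^{-c(j-i)^{1/4}} .$$
The last terms add up to at most $CPm^{1/4}\le Cm^{7/4}$. If $\rho_i\le\rho_j$, then $|\eta_i-\eta_j|\le\Lambda^{-1}\log(1+|i-j|/\rho_i)$, and this difference vanishes unless $|i|\le Q$. So the first terms add up to at most
$$\frac{Cm^2}{\Lambda^2}\sum_{|i|\le Q}\sum_{t\ge1}\frac{\log^2(1+t/\rho_i)}{t^2}\Big(1+\frac{\rho_i}t\Big)^{1/2}
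\le\frac{Cm^2}{\Lambda^2}\sum_{|i|\le Q}\frac1{\rho_i}\le\frac{Cm^2}\Lambda .$$
Hence the right-hand side of \eqref{moser} is at most $Cm^2/\Lambda$.

On the left-hand side, $\partial_{i+m}V-\partial_iV=\sum_{i\le l<i+m}\da lV$. Fix such $i$ and $l$, with $|i|\le m$. Let $\varphi=\theta(v_i/\E v_i)$, where the smooth function $\theta$ decreases from $1$ to $0$ on $[1/4,1/2]$. By \eqref{ipp1}, \eqref{mom} and \eqref{conc}, $\E[\varphi\,\da lV]\le Ce^{-cm^{1/4}}/g_l$. By \eqref{reg}, $\E v_i\ge cmg_l$. Therefore
$$\E[v_i\,\da lV]\ge c\,mg_l\,\E[(1-\varphi)\da lV]\ge c\,m\big(\kappa_l-Ce^{-cm^{1/4}}\big).$$
Each $l$ with $|l|\le m/2$ occurs for at least $m/2$ values of $i\in[-m,m]$, for which $\eta_i=1$. This proves the main estimate.

The choice $m=\lceil K^{2/3}\rceil$ gives the first bound in \eqref{force}. For the second one take $m=\lfloor c_1K\rfloor$: the labels are covered by $O(\log n)$ of the corresponding intervals. In both cases, bounded values of $K$ are handled by $\kappa_l\le C$.
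\end{proof}

\section{Comparison of two invariant measures}\label{sec:comp}

We start with a static form of the coupling of two Langevin dynamics.

\begin{lemma}\label{lem:coupling}
Let $x\sim\mu$ and $x'\sim\mu'$ be log-concave, and let $X,X'$ be linear images of $x,x'$ in a Euclidean space $E$. Let $Z=Z(x)$ and $Z'=Z'(x')$ be integrable, with $\E\nabla\varphi(X)=\E[\varphi(X)Z]$ and $\E\nabla\varphi(X')=\E[\varphi(X')Z']$ for all $\varphi\in C_c^\infty(E)$. Then there is a coupling of $\mu$ and $\mu'$ such that
$$\E\big[\nabla\Phi(X-X')\cdot(Z-Z')\big]=0$$
for every bounded $\Phi:E\to\R$ with a bounded and Lipschitz gradient.
\end{lemma}
\begin{proof}
Let $G$ be an independent standard Gaussian vector and $t>0$. Then $X_t=X+\sqrt tG$ has a smooth density $e^{-U}$ with $0\le D^2U\le\mathrm{Id}/t$, and the hypothesis gives $\nabla U(X_t)=\E[Z|X_t]$. Define $G'$, $X'_t$ and $U'$ likewise. Let $Y,Y'$ be the stationary Langevin diffusions with drifts $-\nabla U$, $-\nabla U'$, driven by the same Brownian motion. Then
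$$\frac d{d\tau}\Phi(Y_\tau-Y'_\tau)=-\nabla\Phi(Y_\tau-Y'_\tau)\cdot\big(\nabla U(Y_\tau)-\nabla U'(Y'_\tau)\big).$$
So at a time $\tau$ chosen uniformly in $[0,1/t]$, the right-hand side has expectation $O_\Phi(t)$. Given $(Y_\tau,Y'_\tau)$, draw $(x,G)$ and $(x',G')$ independently, according to their conditional laws given $X_t=Y_\tau$ and $X'_t=Y'_\tau$. This is a coupling of $\mu$ and $\mu'$ for which $\E[\nabla\Phi(X_t-X'_t)\cdot(Z-Z')]=O_\Phi(t)$.

Let $t\to0$ along a sequence for which these couplings converge weakly. The marginals are fixed, so $Z$ and $Z'$ may be approximated in $L^1$ by bounded continuous functions, and the identity passes to the limit.
\end{proof}

In the next statement, primes refer to $\mu'$, and the labels are shifted so that $k$ and $k'$ both become $0$.

\begin{proposition}\label{prop:comp}
There are $\alpha\in(0,1)$ and $R_0$ with the following property. Let $R\ge R_0$ be an integer and $P=R^4$. Let $\mu\in\M_n(\beta)$, $\mu'\in\M_{n'}(\beta)$, and let $k,k'$ be labels with $K,K'\ge R^5$. Assume that $g_0=1$, that $C_*^{-1}\le g'_0\le C_*$, and that
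$$\sum_{|l|\le2R}\kappa_l\le R^{-3},\qquad\sum_{|l|\le2R}\kappa'_l\le R^{-3},\qquad
\max_{|i|,|j|\le P}|D_{ij}-D'_{ij}|\le\max_{|l|\le P}g_l .$$
Then there is a coupling of $\mu$ and $\mu'$ such that
$$\E\sum_{|l|<R^{1/4}}\frac{(s_l-s'_l)^2}{s_ls'_l}\le CR^{-\alpha}.$$
\end{proposition}
\begin{proof}
We write $A\prec B$ when $A\le C_\varepsilon R^\varepsilon B$ for every $\varepsilon>0$. Take the coupling of Lemma~\ref{lem:coupling}, where $E$ is the span of $(\alpha_l)_{-2R\le l<2R}$, and $X,Z$ are the orthogonal projections on $E$ of $x$ and $\nabla(H+V)$. For distinct $i,j\in[-P,P]$ put
$$u_i=x_i-x'_i,\qquad B_{ij}=\frac1{(x_i-x_j)(x'_i-x'_j)},\qquad
\Gamma_{ij}=B_{ij}(u_i-u_j)=\frac1{x'_i-x'_j}-\frac1{x_i-x_j}.$$
We have to bound $\En(\lceil R^{1/4}\rceil)$, where
$$\En(r)=\E\sum_{-r\le i<j\le r}B_{ij}(u_i-u_j)^2\quad\text{for }r\le R,\qquad\En(r)=\En(R)\quad\text{for }r>R .$$

\emph{Step 1: a priori bounds.} The interval $[-5P,5P]$ is interior. On it, \eqref{reg} gives $g_l\prec1$ and $1/g_l\prec1$, and the same for $\mu'$. Let $x_i^{(m)}$ be the average of $x_i,\dots,x_{i+2^m-1}$. The difference $x_i^{(m+1)}-x_i^{(m)}$ is a combination of $4^m$ differences of particles at label distance $O(2^m)$, with coefficients $O(4^{-m})$. The same is true of $x_j^{(m)}-x_i^{(m)}$ when $2^{m-1}<j-i\le2^m$. By \eqref{BL} all these variables have variance $\prec1$. Adding $O(\log R)$ of them gives $\var(x_j-x_i)\prec1$ for $|i|,|j|\le P$. With Borell's lemma and the assumption on $D_{ij}-D'_{ij}$, we obtain the first of the bounds
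\begin{equation}\label{apriori}
\|u_i-u_j\|_q\prec1\quad\text{for each fixed }q<\infty,\qquad\|\Gamma_{ij}\|_{\bar q}\prec|i-j|^{-2}.
\end{equation}
For the second one, note that $|\Gamma_{ij}|\le4|u_i-u_j|/(D_{ij}D'_{ij})$ when both distances exceed half their means. On the complementary event, bound $|\Gamma_{ij}|$ by the sum of the inverse distances and use \eqref{mom}, \eqref{conc} and H\"older's inequality.

\emph{Step 2: an energy inequality.} Let $H_P$ be the part of $H$ involving only labels in $[-P,P]$. For $-2R\le l<2R$ we have $\da l(H+V)=\da lH_P+F_l$, with
$$F_l=\da lV+\beta\sum_{|j|>P}\frac{s_l}{(x_j-x_l)(x_j-x_{l+1})}\ge0 .$$
If $Y_j$ is the distance from $x_j$ to $\{x_l,x_{l+1}\}$, the $j$-th term of the sum is at most $\min(s_l/Y_j^2,1/Y_j)$. Its expectation is thus at most $4g_l/(\E Y_j)^2+Ce^{-c|j|^{1/4}}/\E Y_j$. With $J=[-P,P]$, \eqref{reg} gives $\E Y_j\ge c|\gamma_j-\gamma_0-\ii D_J|$, and then
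$$\sum_{|j|>P}(\E Y_j)^{-2}\le C\,N(\gamma_0+\ii D_J)/D_J^2\prec1/P .$$
Together with the assumption on $\kappa_l$, this shows that $\sum_l\E F_l\prec R^{-3}$. The same holds for $\mu'$.

Let $1\le r\le R$ be an integer and
$$\eta_i=\min\big(1,(2-|i|/r)_+\big),\qquad\bar u=\frac{\sum\eta_iu_i}{\sum\eta_i},\qquad\xi_i=\eta_i(u_i-\bar u),\qquad\mathcal Q=\sum\eta_i(u_i-\bar u)^2 .$$
Then $\mathcal Q$ is a quadratic form in $X-X'$, with gradient $2\xi$. We use Lemma~\ref{lem:coupling} with $\Phi=\psi(\mathcal Q)$, where $\psi'$ decreases smoothly from $1$ to $0$ on $[R^2,2R^2]$. When $\psi'(\mathcal Q)\ne0$, the coefficients of $\xi$ in the basis $(\alpha_l)$ are bounded by $\sum|\xi_i|\le CR^{3/2}$. So the terms $F_l,F'_l$ contribute at most $C/R$. By \eqref{apriori}, $\Pb(\mathcal Q>R^2)$ is smaller than any power of $1/R$, so the factor $\psi'(\mathcal Q)$ can be removed from the other terms. We get
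$$\Big|\E\sum_{-P\le i<j\le P}\Gamma_{ij}(\xi_i-\xi_j)\Big|\le\frac CR .$$
For $|i|\le|j|$ write $\xi_i-\xi_j=\eta_j(u_i-u_j)+(\eta_i-\eta_j)(u_i-\bar u)$. As $\Gamma_{ij}(u_i-u_j)\ge0$, it follows that
\begin{equation}\label{cacc}
\En(r)\le\E\sum_{|i|<2r}\ \sum_{\max(r,|i|)<|j|\le P}|\Gamma_{ij}|\,(\eta_i-\eta_j)\,|u_i-\bar u|+\frac CR .
\end{equation}
By \eqref{apriori}, the $L^{1+\beta/4}$ norm of the term $(i,j)$ is $\prec|i-j|^{-2}\min(1,|i-j|/r)$. The sum of these norms is $\prec1$. In particular $\En(R)\prec1$.

\emph{Step 3: filling the hole.} Let now $R^{1/4}\le r\le R^{1/2}$. The terms of \eqref{cacc} with $|j|>R$ contribute $\prec r/R$. Set
$$b_{ij}=\frac4{D_{ij}D'_{ij}}\quad\text{if }|i-j|\ge r^{1/4},\qquad b_{ij}=r^{1/8}\quad\text{otherwise}.$$
By \eqref{conc} and \eqref{mom}, $\Pb(B_{ij}>b_{ij})\le CR^{-c}$. By H\"older's inequality, we may therefore restrict each term of \eqref{cacc} to the event $\{B_{ij}\le b_{ij}\}$, at a total cost $CR^{-c}$.

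Let $D=D_{[-2r,2r]}$ and $D'=D'_{[-2r,2r]}$. For $m\ge0$ let $\mathcal A_m=\{j;\ 2^mr<|j|\le\min(2^{m+1}r,R)\}$. We claim that for $|i|<2r$,
\begin{equation}\label{shell}
\sum_{j\in\mathcal A_m\setminus\{i\}}b_{ij}(\eta_i-\eta_j)^2\le C\,2^{-m}\frac r{DD'} .
\end{equation}
For $m\ge2$ this follows from $D_{ij}\ge c2^mD$, a consequence of \eqref{reg}. For $m\le1$, \eqref{reg} gives $D_{ij}\ge cD(|i-j|/r)^{5/4}$, so the terms with $|i-j|\ge r^{1/4}$ are at most $C(r/|i-j|)^{1/2}/(DD')$. The remaining ones add up to at most $Cr^{-9/8}$, which is enough since $DD'\prec r^2$.

Next, by Jensen's inequality,
$$r\sum_{|i|\le2r}(u_i-\bar u)^2\le\sum_{-2r\le i<j\le2r}(u_i-u_j)^2\le(x_{2r}-x_{-2r})(x'_{2r}-x'_{-2r})\sum_{-2r\le i<j\le2r}B_{ij}(u_i-u_j)^2 .$$
Using \eqref{conc} and \eqref{apriori} on the event where one of the two diameters exceeds twice its mean, we deduce that
\begin{equation}\label{poinc}
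\frac r{DD'}\,\E\sum_{|i|\le2r}(u_i-\bar u)^2\le C\big(\En(2r)+R^{-1}\big).
\end{equation}
The pairs of \eqref{cacc} with $j\in\mathcal A_m$ are counted in $\En(2^{m+1}r)$ but not in $\En(r)$. The Cauchy-Schwarz inequality, \eqref{shell} and \eqref{poinc} thus give
$$\En(r)\le C\big(\En(2r)+R^{-1}\big)^{1/2}\sum_{m\ge0}2^{-m/2}\big(\En(2^{m+1}r)-\En(r)\big)^{1/2}+CR^{-c}.$$
It is essential that no factor $R^\varepsilon$ appears in the first constant. Let $(\pi_m)$ be the probability weights proportional to $2^{-m/2}$. By the inequalities of Young and Jensen,
$$\En(r)\le\frac12\En(2r)+C\sum_m\pi_m\big(\En(2^{m+1}r)-\En(r)\big)+CR^{-c}.$$
Writing $\En(2r)=\En(r)+(\En(2r)-\En(r))$ and rearranging, we find a constant $\vartheta<1$ such that
$$\En(r)\le\vartheta\sum_m\pi_m\,\En(2^{m+1}r)+C_1R^{-c}.$$
Choose $a>0$ so small that $\vartheta\sum\pi_m2^{a(m+1)}\le1$. The bound
$$\En(r)\le\En(R)\big(r/\sqrt R\big)^a+\frac{C_1R^{-c}}{1-\vartheta}$$
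is obvious for $r>\sqrt R$, and it follows for all integers $r\ge R^{1/4}$ by downward induction. Since $\En(R)\prec1$, the proof is complete.
\end{proof}

\section{Gap distribution for invariant log-concave measures}\label{sec:main}

\subsection{Upper bounds}

For $b<k<n-b$, let $\nu_k(\mu)$ be the law of $(s_{k+j}/g_k)_{|j|\le b}$ under $\mu$.

\begin{theorem}\label{th:main}
For every $\beta>0$ there are $c>0$ and a stationary sequence $(\sigma_j)_{j\in\mathbb Z}$ of positive random variables of mean one, with the following property. Let $b\ge0$, let $\nu$ be the law of $(\sigma_j)_{|j|\le b}$, and put $\delta_k(\mu)=d_{TV}(\nu_k(\mu),\nu)$. Then for all $n\ge2$ and all $\mu\in\M_n(\beta)$:
\begin{enumerate}
\item for every $k$ with $b<k<n-b$, $\quad\delta_k(\mu)\le C_b\log^{-c}\big(1+\min(k,n-k)\big)$;
\item for every $t\in(0,1]$, at most $C_b\,t^{-1/c}\log n$ labels $k$ satisfy $\delta_k(\mu)>t$.
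\end{enumerate}
In particular $\delta_k(\mu)\le n^{-c/2}$ for all labels but at most $C_b\sqrt n\log n$.
\end{theorem}
\begin{proof}
Say that $(\mu,k)$ is \emph{$R$-flat} if $K(k)\ge2R^5$ and $\sum_{|l-k|\le3R}\kappa_l\le R^{-3}$. We claim that any two $R$-flat pairs satisfy
\begin{equation}\label{flat}
d_{TV}\big(\nu_k(\mu),\nu_{k'}(\mu')\big)\le C_bR^{-c}.
\end{equation}
We may assume that $R$ is large in terms of $\beta$ and $b$. Proposition~\ref{prop:comp} will be applied twice.

First we compare $\mu$ with itself, at labels $l$ and $l+1$ with $|l-k|<R$, after a dilation making $g_l=1$. In this case $|D_{ij}-D'_{ij}|=|g_i-g_j|$, so all the hypotheses hold. By the Cauchy-Schwarz inequality and \eqref{mom},
\begin{equation}\label{ratio}
|g_{l+1}/g_l-1|\le CR^{-\alpha/2}\qquad\text{for }|l-k|<R .
\end{equation}
Now dilate so that $g_k=1$, and let $R'=\lfloor R^{\alpha/20}\rfloor$. For labels $i<j$ within distance $R'^4$ of $k$, \eqref{ratio} gives
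$$|D_{ij}-(j-i)|\le CR'^8R^{-\alpha/2}\le1/2 .$$
The same holds for $(\mu',k')$. So Proposition~\ref{prop:comp} applies to these two pairs, with $R'$ in place of $R$. It shows that the Wasserstein distance $W_1$ between $\nu_k(\mu)$ and $\nu_{k'}(\mu')$ is at most $C_bR^{-c}$.

To pass to total variation, observe that $\da l(H+V)$ has mean zero and negative part at most $2\beta/s_l$. Hence $|\E\da l\varphi|\le C\|\varphi\|_\infty/g_l$. On functions of $(s_l)_{|l-k|\le b}$, the operators $\da l$ with $|l-k|\le b$ are obtained from the partial derivatives by the invertible tridiagonal matrix with entries $-1,2,-1$. So the gradient of the density of $\nu_k(\mu)$ has total mass at most $C_b$. Convolution with a Gaussian of variance $t^2$ therefore moves each of our two laws by at most $C_bt$ in total variation, and the two smoothed laws are at distance at most $C_bW_1/t$. Thus $d_{TV}\le C_b\sqrt{W_1}$, and \eqref{flat} follows.

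By \eqref{force}, every pair with $K=K(k)$ large is $R$-flat for some $R\approx(\log K)^{1/3}$. So \eqref{flat} shows that $\nu_k(\mu)$ converges in total variation as $K\to\infty$, uniformly in $n$ and $\mu$, to a law $\nu$. These laws are consistent as $b$ varies, and they define $(\sigma_j)$. This sequence is stationary by \eqref{ratio}, and has mean one by \eqref{mom}. Moreover $\delta_k(\mu)\le C_bR^{-c}$ whenever $(\mu,k)$ is $R$-flat, which proves the first point.

By the second bound in \eqref{force}, the number of labels which are not $R$-flat is at most
$$4R^5+(6R+1)R^3\sum_l\kappa_l\le CR^5\log n .$$
This gives the second point, after decreasing $c$.
\end{proof}

\subsection{A logarithmic obstruction}

The following potential puts all its force on a single wall. It shows that the first bound in \eqref{force} is sharp, and that no polynomial rate can hold at every label.

\begin{theorem}\label{th:lower}
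Let $\beta>0$ and $b\ge1$. Let $n=2k$ be large enough, and let $\mu\in\M_n(\beta)$ correspond to
$$V(x)=\min_{t\in\R}\sum_i|x_i-t|+\Big(\sum_ix_i\Big)^2 .$$
Then $\kappa_k\approx1/\log n$ and $\delta_k(\mu)\ge c\,(\log n)^{-2\beta-7}$.
\end{theorem}
\begin{proof}
On $W$ the first term of $V$ equals $\sum_{i>k}x_i-\sum_{i\le k}x_i$. So $\da kV=2$ and $\da lV=0$ for $l\neq k$. Thus $\kappa_k=2g_k$, and we first prove that $g_k\ge c/\log n$.

Let $P=\lfloor c_0k/10\rfloor$ and $J=[k-P,k+P]$. Formula \eqref{ipp} for the constant field $\sum_{i>k}e_i-\sum_{i\le k}e_i$ gives
$$n=2\beta\sum_{i\le k<j}\E\frac1{x_j-x_i}\ge\frac{2\beta P^2}{D_J},$$
so $D_J\ge cn$. Let $y_1=\min(D_{k-P,k},D_{k,k+P})\approx D_J$. By \eqref{reg}, $M(\gamma_k+\ii y_1)\le C$. Let $y_0=D_{k,k+L}\approx g_k$, where $L>2N_0$ is a fixed integer.

For $y_0\le y\le y_1$ the point $z=\gamma_k+\ii y$ lies in $\mathcal U$, and there is $j\le P$ such that $D_{k,k+j}\le y\le CD_{k,k+j}$. By \eqref{reg}, $S\approx N\approx j\ge c(y/y_0)^{4/5}$. Hence $\int_{y_0}^{y_1}N^{-1/8}dy/y\le C$ and $\log(y_1/y_0)\le C\log n$. Moreover $\mathcal L(z)=2\E W_k\le CyN^2$. So \eqref{loop} gives $p_2\ge-Cy/N-C_0N^{-1/8}$, that is,
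$$y\,\partial_yM\ge-C-C_0N^{-1/8}M .$$
By Gronwall's lemma, $1/g_k\approx M(\gamma_k+\ii y_0)\le C\log n$. With \eqref{force}, this proves that $\kappa:=\kappa_k\approx1/\log n$.

It remains to detect this force with three gaps. Consider for a moment any measure in $\M_n(\beta)$, with labels shifted so that $k=0$, and dilated so that $g_0=1$. The variables $s_{\pm1}+s_0/2$ are constant along $\alpha_0$. By \eqref{mom} there is a constant $L'$ such that the event $A$ that both lie in $[1/L',L']$ has probability at least $1/2$. For small $t>0$ put
$$\varphi=\mathbf 1_A\,\frac{s_0}t\Big(1-\frac{s_0}t\Big)_+^2,\qquad\psi=\da0\varphi+2\beta\varphi/s_0 .$$
These are functions of $(s_{-1},s_0,s_1)$, with $0\le\varphi\le1$ and $|\psi|\le C/t$. Identity \eqref{ipp1} holds for $\varphi$, as it only involves integration by parts along $\alpha_0$.

On a line directed by $\alpha_0$ and meeting $A$, the conditional density of $s_0$ is $s^\beta$ times a non-increasing function on $(0,2L')$. So $\Pb(A,\,s_0\le t/2)\ge ct^{\beta+1}$, while $\Pb(s_0\le t^2)\le Ct^{\beta+2}$ by \eqref{mom}. Therefore $\E\varphi\ge ct^{\beta+2}$.

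Where $\varphi\ne0$ we have $s_{\pm1}\ge1/(2L')$, and so $h_0\le t\,\Xi$ with $\Xi=\sum_{j\ne0,1}\min(4L'^2,Y_j^{-2})$. Here $Y_j$ is the distance from $x_j$ to $\{x_0,x_1\}$. By Lemma~\ref{lem:apriori}, $\|\Xi\|_q\le C_q$ for all $q$. Taking $q=2\beta+4$, we deduce from \eqref{ipp1} that
$$\E\psi\le\kappa_0+Ct(\E\varphi)^{1-1/q}\le\kappa_0+C\sqrt t\,\E\varphi .$$
Let $K\to\infty$ along any sequence of measures. Then $\kappa_0\to0$, and with $m=\int\varphi\,d\nu$ we obtain $m\ge ct^{\beta+2}$ and $\int\psi\,d\nu\le C\sqrt t\,m$.

For the measure of the statement, \eqref{ipp1} gives $\E\psi\ge\kappa\,\E\varphi$ instead. With $\delta=\delta_k(\mu)$, it follows that
$$\kappa(m-\delta)\le C\sqrt t\,m+C\delta/t .$$
Choosing $\sqrt t$ to be a small constant multiple of $\kappa$ yields $\delta\ge c\,\kappa\,t\,m\ge c\,\kappa^{2\beta+7}$.
\end{proof}

\section{An application to matrix ensembles and Schatten classes}\label{sec:mat}

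Let $\beta=1$, $2$ or $4$, according as the entries are real, complex or quaternionic.

\begin{corollary}
The conclusions of Theorem~\ref{th:main} hold, with the same sequence $(\sigma_j)$ and the same constants, for:
\begin{enumerate}
\item the ordered eigenvalues of a self-adjoint $n\times n$ random matrix with a conjugation invariant log-concave density, either on the whole space or on a hyperplane of fixed trace;
\item the ordered singular values of an $n\times n'$ random matrix, $n\le n'$, with a log-concave density which is invariant under left and right multiplication by isometries.
\end{enumerate}
In particular they hold for the singular values of a matrix uniformly distributed in the unit ball of any unitarily invariant norm.
\end{corollary}
\begin{proof}
Write the density as $e^{-\Psi}$ with $\Psi$ convex and invariant. In the self-adjoint case, Weyl's integration formula gives \eqref{defmu} with $V(x)=\Psi(\mathrm{diag}\,x)$. The case of fixed trace reduces to this one by adding an independent Gaussian multiple of the identity, which does not change the gaps.

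The singular values have a density proportional to $\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_ix_i^{e}\,e^{-\Psi(\mathrm{diag}\,x)}$, where the exponent of $x_i$ is $e=\beta(n'-n+1)-1\ge0$. This is \eqref{defmu} with
$$V(x)=\Psi(\mathrm{diag}\,x)-\beta\sum_{i<j}\log(x_i+x_j)-\big(\beta(n'-n+1)-1\big)\sum_i\log x_i$$
on $(0,\infty)^n$ and $V=+\infty$ elsewhere. This function is convex and symmetric.
\end{proof}

This covers the Schatten norms for all $p\in[1,\infty]$ and the Ky Fan norms, with constants that do not depend on the norm. For $\beta=2$, Tao's theorem on the Gaussian unitary ensemble~\cite{Tao} identifies the law of $\sigma_0$ as the Gaudin-Mehta distribution.

\end{document}
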